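# Multicommodity Flows in Matrix Multiplication Time for a Fixed Number of Commodities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm for the minimum cost flow problem with $s$ commodities in a directed network having $v$ vertices, $e$ arcs, no parallel arcs, and integer data bounded by $U$. It finds an exact optimum in
$$\tilde O\big(((sv)^\omega+s^2v\min(e,sv))\,L\big)$$
arithmetic operations on real numbers. Here $\omega$ is the exponent of matrix multiplication, and $L$ bounds $\log(svU)$ and the bit length of the subdeterminants of the constraint matrix. If an error $\varepsilon$ is allowed in cost and conservation, one may take $L=\log(svU/\varepsilon)$.

For fixed $s$ the bound is $\tilde O(v^\omega L)$, however dense the network. The best earlier bound known to us is larger by a factor $\sqrt{e/v}$.

Part 1 shows that logarithmically many local optimizations, each of low accuracy, halve the duality gap. Part 2 solves each of them with a fixed matrix of order $sv$, in nearly linearly many steps that need not scan all the arcs.

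## 1. Multicommodity Flows

### 1.1. Introduction

Let a directed network have $v$ vertices and $e$ arcs, with no loops or parallel arcs. We study the following linear program, in which $x_{Ij}$ is the flow of commodity $j\in\{1,\dots,s\}$ on arc $I$.

**Problem MF.**
$$\begin{aligned}\min\ &\textstyle\sum_{I,j}c_{Ij}x_{Ij}\\ \text{s.t. }&\textstyle\sum_{I\text{ leaving }\nu}x_{Ij}-\sum_{I\text{ entering }\nu}x_{Ij}=b_{\nu j}&&\text{for all vertices }\nu\text{ and all }j,\\ &\textstyle\sum_j x_{Ij}\le u_I&&\text{for all arcs }I,\\ &x\ge0 .\end{aligned}$$
The data are integers of absolute value at most $U$, and $u_I\ge1$.

Kapoor and Vaidya [10] observed that an interior point method can eliminate the capacity constraints and work with a matrix of order $d=sv$. They obtained a bound of $O(s^{3.5}v^{2.5}eL)$ operations. The number of arcs stays in this bound because it governs the number of iterations.

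It has stayed in the later bounds as well. Omitting logarithmic factors, Lee and Sidford [13] need $s^{2.5}\sqrt e\,v^2$ operations, and van den Brand and Zhang [4] need $s^{2.5}\sqrt e\,v^{\omega-1/2}$. General linear programming algorithms [6, 21] need about $(se)^\omega$. We show that, for fixed $s$, one bit of the solution costs essentially as much as one inversion of a matrix of order $d$.

Let $\omega$ be any constant such that matrices of order $d$ can be multiplied in $O(d^\omega)$ operations. One may take $\omega<2.372$ [1], and any $\omega>9/4$ according to the preprint [17]. Put
$$\mathcal T=(sv)^\omega+s^2v\min(e,sv).$$
We count exact arithmetic operations, square roots, comparisons and random draws. The symbol $\tilde O$ hides powers of $\log(svL)$.

**Theorem 1.** Let $0<\varepsilon\le1/2$ and $L=\log_2(svU/\varepsilon)$. There is a randomized algorithm using $\tilde O(\mathcal TL)$ operations with the following property. If Problem MF is feasible, then with probability at least $0.99$ it returns $x\ge0$ that satisfies the capacity constraints, violates the conservation equations by at most $\varepsilon$ in total, and costs at most the optimum plus $\varepsilon$.

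**Theorem 2.** Let $d_{\max}$ be a given upper bound on the absolute values of the subdeterminants of the constraint matrix, and let $L=\log_2(2svUd_{\max})$. There is a randomized algorithm using $\tilde O(\mathcal TL)$ operations which, with probability at least $0.98$, finds an exact optimal vertex of Problem MF or correctly reports infeasibility.

Since $\min(e,sv)\le\sqrt{esv}$, we have $\mathcal T=O(s^{2.5}\sqrt e\,v^{\omega-1/2})$ whenever $e\ge v$ and $\omega\le2.5$. On dense networks with fixed $s$, the exponent of $v$ falls from $\omega+1/2$ to $\omega$.

Ding, Kyng and Zhang [8] reduce any linear program with $v$ nonzeros, and with polynomially bounded data and solutions, to a two-commodity problem of size $\tilde O(v)$. An exponent below $\omega$ in Theorem 1 would therefore carry over to all such programs.

We follow the plan of [21], which replaces the many short steps of an interior point method by one long step confined to an $\ell_1$ ball. Three difficulties arise because Problem MF can have about $d^2$ variables.

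1. The ball must have radius about $d$, and not about $se$. The usual remedy is a barrier weighted by leverage scores [12]; see [22] for block leverage scores. Instead, we average logarithmically many rough centers. Each one settles half of the pairs of variables not yet settled.
2. A step cannot afford to multiply a vector by a dense inverse. We use an iteration that needs only sparse updates and one precomputed random direction per step.
3. A step cannot afford to read every arc. We sample arcs, and prove that the sampling probabilities seldom need revision.

Several ingredients are borrowed. Repeated halving is familiar from row sampling [5]. The local iteration combines dual averaging [15], damped Hamiltonian dynamics [14], a variant of the hyperbolic entropy [9], and random directions [16]. The use of expanders to detect changes in potential differences comes from [3], and was applied to several commodities in [4].

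**Standard form.** Add a vertex $o$, which has no conservation equations. For every $\nu$ add arcs $(\nu,o)$ and $(o,\nu)$, with capacity $10svU$ and cost $M=3v^2U^2/\varepsilon$ for each commodity. Treat the unused capacity of an arc as a commodity $0$, with cost zero and a zero column. The $s+1$ variables of an arc $I$ form a *block*, also denoted $I$. The problem becomes
$$\min c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal X=\Big\{x\ge0:\sum_{i\in I}x_i=u_I\text{ for all }I\Big\}.$$
The matrix $A$ has $d$ rows, and each column $a_i$ has at most two nonzeros.

A *slack vector* is a vector $\sigma\ge0$ of the form $\sigma_i=c_i-a_i^Ty-z_I$ for $i\in I$. For feasible $x$ we have $\sigma^Tx=c^Tx-b^Ty-u^Tz$. This *gap* is an upper bound on $c^Tx$ minus the optimum.

A *pair* $p=\{i,k\}$ consists of two distinct variables in one block. Order each pair arbitrarily, and write $a_p=a_i-a_k$ and $\sigma_p=\sigma_i+\sigma_k$. There are at most $2d^2$ pairs. The vectors $a_p$ span $R^d$ and have at most four nonzeros each.

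Put
$$\ell=\lceil\log_2(dL)\rceil+C_0,\qquad K=C_1\ell^3,\qquad Q=2^{C_2\ell},$$
where $C_0,C_1,C_2$ are large integer constants. Every quantity that we require to be less than $Q$ is at most $2^{O(\ell)}(\log Q)^{O(1)}$, with constants independent of $C_2$. One choice of $C_2$ therefore serves for all of them. A probability is *negligible* if it is at most $\ell^{O(1)}2^{-2\ell}$.

Section 1.2 shows how to halve the gap, Section 1.3 gives the algorithm, and Section 1.4 recovers an exact optimum. Part 2 supplies the local optimizations.

### 1.2. Convergence via frames

The algorithm maintains the following object.

**Definition.** A *frame of level* $\mu$ consists of a feasible $\bar x$, a slack vector $\sigma$, and an $n\times d$ matrix $B$ of rank $d$ with $n\le Kd$. Writing $H=B^TB$ and $\|g\|_*=(g^TH^{-1}g)^{1/2}$, we require:

* **(F1)** $\sigma^T\bar x\le5d\mu$, and $\sigma_i\bar x_i\ge\mu/(Kd)$ for all $i$.
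* **(F2)** Whenever $\|\varphi\|_\infty\le2$, there is $x\in\mathcal X$ with $x\le2\bar x$ and $Ax=b+B^T\varphi$.
* **(F3)** $\mu\|a_p\|_*\le K\sigma_p$ for all pairs $p$.
* **(F4)** $\mu\sum_p|a_p^Ty|/\sigma_p\le Kd\,\|By\|_1$ for all $y$.
* **(F5)** Each row of $B$ is $\gamma a_p^T$ for a known pair $p=\{i,k\}$, with $0<\gamma\le Q\min(\bar x_i,\bar x_k)$.

Condition (F2) will bound the distance to a dual optimum in the norm $\|By\|_1$. Condition (F3) says that a move that is small in the norm $\|By\|_2$ is small relative to the slacks. Part 2 uses a frame to compute rough weighted centers, as follows.

**Lemma 1.** Suppose we are given a frame of level $2\mu$ and weights $w\ge0$ with $\sum_iw_i=2d$. In $\tilde O(\mathcal T)$ operations, except with negligible probability, we can find a feasible $x>0$ and a slack vector $\sigma'$ such that
$$\sigma'^Tx\le5d\mu,\qquad\sum_i(w_i-\sigma_i'x_i/\mu)_+\le d/8 .$$

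We also need two results of Cohen and Peng [7]. Let $\hat a_p$ be at most $2d^2$ nonzero vectors that span $R^d$.

* There are unique positive numbers $\kappa_p$, the $\ell_1$ *Lewis weights*, such that $G=\sum_p\hat a_p\hat a_p^T/\kappa_p$ satisfies $\|\hat a_p\|_{G^{-1}}=\kappa_p$. Their sum is $d$. Iterating this equation $O(\ell)$ times gives estimates $\tilde\kappa_p\in[\kappa_p,2\kappa_p]$.
* Draw $n_0=Cd\ell$ indices independently with probabilities $\pi_p\propto\tilde\kappa_p$, where $C$ is a large constant. Let $B_0$ have the corresponding rows $\hat a_p^T/(n_0\pi_p)$. Then, except with negligible probability,
$$\tfrac12\sum_p|\hat a_p^Ty|\le\|B_0y\|_1\le2\sum_p|\hat a_p^Ty|\quad\text{for all }y.\tag1$$

When each $\hat a_p$ has at most four nonzeros, this construction costs $\tilde O(d^\omega)$.

Since $\kappa_p/(2d)\le\pi_p\le2\kappa_p/d$, each row adds at most $(4d^2/n_0^2)G$ to $B_0^TB_0$, and $\mathbb E\,B_0^TB_0\succeq(d/2n_0)G$. By the matrix Chernoff bound [20], the inequality
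$$B_0^TB_0\succeq(d/4n_0)\,G\tag2$$
fails with probability at most $d\exp(-n_0/64d)$. The probability of drawing some $p$ with $n_0\pi_p<1/Q$ is at most $2d^2/Q$. Both probabilities are negligible.

**Lemma 2.** From a frame of level $2\mu$ we can compute a frame of level $\mu$ in $\tilde O(\mathcal T)$ operations, except with negligible probability.

**Proof.** Let $S$ be the set of all pairs. We repeat the following round until $S$ is empty.

Let $\deg(i)$ be the number of pairs of $S$ containing $i$, and put $w_i=d\deg(i)/|S|$. Obtain $(x,\sigma')$ from Lemma 1, always using the old frame. For every pair $p=\{i,k\}\subseteq I$, whether in $S$ or not, put $\hat a_p=(x_ix_k/u_I)a_p$. Compute $\tilde\kappa$ and $B_0$ for these vectors. Call $i$ *good* if
$$w_i>0,\qquad\sigma'_ix_i\ge\mu w_i/2,\qquad\sum_{p\ni i}\tilde\kappa_p\le16w_i .$$
Remove from $S$ every pair whose two members are good.

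The variables that violate the second condition have total weight at most $d/4$, by Lemma 1. So do those that violate the third, since $\sum_i\sum_{p\ni i}\tilde\kappa_p\le4d$. Hence at most $|S|/2$ pairs remain, and the number of rounds is $J=O(\ell)$.

Fix a round and put $\bar a_I=\sum_{k\in I}(x_k/u_I)a_k$. Then
$$x_i(a_i-\bar a_I)=\sum_{p\ni i}\pm\hat a_p .$$
For good $i$ this gives $\|a_i-\bar a_I\|_{G^{-1}}\le16w_i/x_i\le32\sigma'_i/\mu$. So every pair removed in this round satisfies
$$\mu\|a_p\|_{G^{-1}}\le32\sigma'_p .\tag3$$
The same identity and (1) give
$$\mu\sum_{p\text{ removed}}\frac{|a_p^Ty|}{\sigma'_p}\le\mu\sum_{i\text{ good}}\deg(i)\frac{|(a_i-\bar a_I)^Ty|}{\sigma'_i}\le\frac{2|S|}d\sum_ix_i|(a_i-\bar a_I)^Ty|\le16d\,\|B_0y\|_1 .\tag4$$

Let $\bar x$ and $\sigma$ be the averages of $x$ and $\sigma'$ over the rounds. Let $B$ consist of the $J$ matrices $B_0/(4J)$, stacked. It has $O(d\ell^2)$ rows, and rank $d$ by (2). In every round $x\le J\bar x$ and $\sigma'\le J\sigma$.

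The gap of the averages is the average of the gaps. Each variable is good in some round, and in that round $w_i\ge1/(2d)$. This proves (F1). Inequalities (2) and (3) give (F3), and (4) gives (F4). Condition (F5) holds because $n_0\pi_p\ge1/Q$ for every drawn pair.

For (F2), let $\varphi_0$ be the part of $\varphi$ that belongs to one round. By (1), $y^TB_0^T\varphi_0/4\le\sum_p|\hat a_p^Ty|$ for all $y$. By separation, $B_0^T\varphi_0/4=\sum_p\chi_p\hat a_p$ for some numbers $|\chi_p|\le1$.

For each pair, move the amount $\chi_px_ix_k/u_I$ from $k$ to $i$. This changes each $x_i$ by at most $x_i$. The result is a point of $\mathcal X$, bounded by $2x$, whose image under $A$ is $b+B_0^T\varphi_0/4$. The average of these points over the rounds satisfies (F2). ■

The constants of the new frame do not depend on those of the old one, so nothing deteriorates when Lemma 2 is repeated.

### 1.3. Algorithm

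**Lemma 3.** A frame of level $\mu_0=20vUM$ can be written down in $O(d^2)$ operations.

**Proof.** Put $\gamma=vU$. On each original arc give every variable the value $u_I/(s+1)$. Each conservation equation is then violated by at most $\gamma$. Repair it by choosing the flows of that commodity on $(\nu,o)$ and $(o,\nu)$ in $[4\gamma,5\gamma]$. These arcs keep at least $5s\gamma$ of unused capacity. This defines $\bar x$.

Take $y=0$. Take $-z_I=\mu_0s/(vu_I)$ on original arcs and $-z_I=\mu_0/(10\gamma)$ on added arcs. Then $|z_I|\ge\mu_0/(10\gamma)\ge2|c_i|$, so $|z_I|/2\le\sigma_i\le3|z_I|/2$. Hence $\sigma^T\bar x\le4.5d\mu_0$ and $\sigma_i\bar x_i\ge\mu_0/(5v)$, which gives (F1).

Let $B$ be $\gamma$ times the identity. Its row $(\nu,j)$ corresponds to the commodities $j$ and $0$ on the arc $(\nu,o)$. This gives (F5), and changing those two flows gives (F2).

Finally $\mu_0/\sigma_p\le10\gamma$ and $\|a_p\|_*\le2/\gamma$, and each coordinate occurs in at most $2d$ of the vectors $a_p$. This gives (F3) and (F4). ■

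```
ALGORITHM FLOW
Begin
   Construct the frame of Lemma 3;  μ := μ0
   While 5dμ > ε do
      replace the frame by one of level μ/2 (Lemma 2);  μ := μ/2
   Output the flows of the current frame on the original arcs
end
```

**Proof of Theorem 1.** There are $O(L)$ iterations. Their total failure probability is below $0.01$ when $C_0$ is large.

By (F1), the cost of the output, plus $M$ times the total flow on the added arcs, is at most the optimum of Problem MF plus $\varepsilon$. This proves the bound on the cost. Every flow within the capacities of the original arcs has cost at most $v^2U^2$ in absolute value. So the added arcs carry at most $3v^2U^2/M=\varepsilon$ in total, and this bounds the violation of conservation. ■

### 1.4. Obtaining an exact optimum

**Proof of Theorem 2.** Suppose Problem MF is feasible. Let $N$ be its number of variables, unused capacities included. At each vertex of its polytope, the coordinates lie in $[0,U]$ and have a common denominator at most $d_{\max}$. So each coordinate takes at most $2Ud_{\max}^2$ values over all vertices.

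We first isolate an optimum, as in [11]. Put $R_0=200NUd_{\max}^2$. Replace the cost $c_i$ of each flow variable by $2NR_0Ud_{\max}^2c_i+r_i$, with $r_i$ uniform in $\{1,\dots,R_0\}$. Distinct vertex costs differ by at least $d_{\max}^{-2}$, so every new optimal vertex is an old one.

As a function of one cost, the optimal value is concave and has fewer than $2Ud_{\max}^2$ breakpoints. If there are two optimal vertices, some cost lies at a breakpoint. Hence the optimum $x^*$ is unique with probability at least $0.99$.

Apply Theorem 1 with $\varepsilon=2^{-CL}$ to obtain $x$. By the sensitivity theorem for linear systems [19, Theorem 10.5], some feasible $x'$ satisfies $\|x-x'\|_\infty\le Nd_{\max}\varepsilon$. The cost of $x'$ is within $2^{O(L)}\varepsilon$ of the optimum. So when $x'$ is written as a convex combination of vertices, those other than $x^*$ have total weight at most $2^{O(L)}\varepsilon$.

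For large $C$ we therefore have $\|x-x^*\|_\infty<1/(2d_{\max})$. The support of $x^*$ is then $\{i:x_i>1/(2d_{\max})\}$.

The support meets every block. Eliminate one support variable from each block by its capacity equation. The remaining support columns are linearly independent vectors $\pm a_p\in R^d$, so $x^*$ is found in $\tilde O(d^\omega)$ operations. If this procedure does not produce a feasible point, we report infeasibility. ■

## 2. The Local Optimizations

### 2.1. Introduction

This part proves Lemma 1. Divide $c$ and $\sigma$ by the level of the given frame $(\bar x,\sigma,B)$. Its level is then $1$, and $\mu=1/2$. Let $\mathcal X_Q=\{x\in\mathcal X:x\le Q\bar x\}$.

We use a piecewise linear barrier and a piecewise quadratic regularizer, so that an optimization over a single block can be done exactly.

Define $\beta$ on $[0,Q]$ by $\beta(2^j)=\log_2Q-j$ for integers $|j|\le\log_2Q$. Interpolate linearly, and extend the first piece to $0$. Then $\beta$ is convex and decreasing, and $0\le\beta\le2\log_2Q+1$. Also $\beta(r/2)-\beta(r)\le1$, with equality for $r\ge2/Q$. Put
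$$\psi(x)=\sum_i\big(\sigma_ix_i+\tfrac12w_i\beta(x_i/\bar x_i)\big),\qquad D_0=d(2\log_2Q+11).$$
Thus $\psi(x)\ge\sigma^Tx\ge0$, and $\psi(x)\le D_0$ whenever $x\le2\bar x$.

Let $h$ be the even $C^1$ function with $h(0)=0$ and $h''(r)=2^{-j}$ for $2^j<1+|r|<2^{j+1}$. Then $1\le(1+|r|)h''(r)\le2$. Write $\mathrm{Br}(r^*,r)=h(r^*)-h(r)-h'(r)(r^*-r)$. We use three facts:
$$|h'(r)|\le2\ln(1+|r|),\qquad 0\le h(r)\le rh'(r),\tag5$$
$$|r'-r|\le(1+|r|)\big(\exp|h'(r')-h'(r)|-1\big),\tag6$$
$$|r|\le2\,\mathrm{Br}(r^*,r)+2|r^*|+1.\tag7$$
The first two follow by integrating the bounds on $h''$. For the third, write $\mathrm{Br}(r^*,r)=\int_{r^*}^r(z-r^*)h''(z)\,dz$. The integrand has absolute value at least $1/2$ wherever $|z|\ge2|r^*|+1$.

Put $R(x)=\sum_i\sigma_i\bar x_i\,h(x_i/\bar x_i)$, and
$$D=Kd+4D_0\log_2Q,\qquad\delta=\frac d{200D_0},\qquad T=\frac{C_3\ell D}{\delta d},$$
where $C_3$ is a large constant. Then $D=\tilde O(d)$, $T=\tilde O(1)$ and $h'(Q)/T\le\delta$.

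Given $\varphi^0$ with $\|\varphi^0\|_\infty\le1$, let $b'=b+B^T\varphi^0$. The local problem is

**Problem P.** $\quad\min\psi(x)\quad$ s.t. $\quad Ax=b',\ x\in\mathcal X_Q$.

Its regularized dual function is
$$\Psi(y)=\min_{x\in\mathcal X_Q}\big[\psi(x)+y^T(b'-Ax)+R(x)/T\big].$$

**Lemma 4.** In $\tilde O(\mathcal T)$ operations, except with negligible probability, we can compute $x\in\mathcal X_Q$, $\varphi^1$ and $\bar y$ such that

(a) $b'-Ax=B^T\varphi^1$ and $\|\varphi^1\|_\infty\le\delta$;

(b) $\psi(x)\le2D_0$ and $\psi(x)\le\Psi(\bar y)+\delta d$;

(c) the minimizer $X$ that defines $\Psi(\bar y)$ has $X_i<Q\bar x_i$ for all $i$.

Section 2.2 deduces Lemma 1 from Lemma 4. Section 2.3 gives the procedure behind Lemma 4, and Section 2.4 bounds its cost.

### 2.2. Restoring feasibility

**Proof of Lemma 1.** Put $\varphi_0=0$. For $r=1,\dots,r_0$, apply Lemma 4 with $\varphi^0=\varphi_{r-1}/\delta$, obtaining a point $x^r$ and a residual $\varphi_r$. Choose $r_0=O(\ell)$ so that $nQ\delta^{r_0-1}\le\delta$. The residuals telescope:
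$$\sum_{r=1}^{r_0}\delta^{r-1}(Ax^r-b)=-\delta^{r_0-1}B^T\varphi_{r_0}.$$
By (F5), moving flow directly along the pairs that define the rows of $B$ gives $x'\in\mathcal X$ with $x'\le2\bar x$ and $Ax'=b+B^T\varphi_{r_0}/(nQ)$.

Let $x$ be the weighted average of the points $x^r$, $x'$ and $\bar x$, with weights $\delta^{r-1}$, $nQ\delta^{r_0-1}$ and $\delta$ respectively. Then $Ax=b$. The points other than $x^1$ have total weight at most $4\delta$, so
$$\psi(x)\le\psi(x^1)+8\delta D_0,\qquad\sigma^Tx\le2D_0 .$$
Also $x\ge\delta\bar x/2\ge\bar x/Q$, and (F1) gives $x\le Q\bar x/2$.

Take $\bar y$ and $X$ from the first application of Lemma 4. Let $z_I$ be multipliers for the block equations in the definition of $\Psi(\bar y)$, and put $\tilde\sigma_i=\sigma_i-a_i^T\bar y-z_I$. Then $X_i$ minimizes
$$\Phi_i(r)=\tilde\sigma_ir+\tfrac12w_i\beta(r/\bar x_i)+\sigma_i\bar x_ih(r/\bar x_i)/T$$
over $[0,Q\bar x_i]$.

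The last term of $\Phi_i$ has slope between $0$ and $\delta\sigma_i$. By (c), the right derivative of $\Phi_i$ at $X_i$ is nonnegative. Hence $\tilde\sigma+\delta\sigma\ge0$, and $\sigma'=(\tilde\sigma+\delta\sigma)/(1+\delta)$ is a slack vector.

By (b), and since $R(x)/T\le\delta\sigma^Tx$,
$$\sum_i\big(\Phi_i(x_i)-\min\Phi_i\big)=\psi(x)+R(x)/T-\Psi(\bar y)\le11\delta D_0 .$$
Comparing $x_i$ with $x_i/2$ and with $2x_i$, we find
$$\Phi_i(x_i)-\min\Phi_i\ \ge\ \max\Big\{0,\ \tfrac12\tilde\sigma_ix_i-\tfrac12w_i,\ \tfrac12w_i-(1+\delta)\sigma_i'x_i\Big\}.$$
Summing over $i$ gives
$$\sigma'^Tx\le2d+24\delta D_0\le5d/2,\qquad\sum_i(w_i/2-\sigma'_ix_i)_+\le12\delta D_0\le d/16 .$$
These are the required inequalities for $\mu=1/2$. ■

### 2.3. Solving the local problem

By (F2), Problem P has an optimum $x^*$ of value $\psi^*\le D_0$. By duality there is $y^*$ such that
$$\Gamma(x)=\psi(x)+y^{*T}(b'-Ax)-\psi^*\ge0\quad\text{on }\mathcal X_Q .$$
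Since $\Gamma$ is separable and has minimum zero, it is a sum of nonnegative convex functions $\Gamma_I(x_I)$.

Put $t^*=By^*$. Evaluate $\Gamma$ at the point that (F2) supplies for $\varphi=\varphi^0+\operatorname{sign}t^*$. This gives the first of the inequalities
$$\|t^*\|_1\le D_0,\qquad\Gamma(\bar x)\le2D_0,\tag8$$
and the second follows from it. The quantities $x^*,y^*,\psi^*$ appear only in the analysis.

In each block let the *key* $k(I)$ be a variable with the least slack. Put
$$|y|_I=\max_{i\in I}\frac{|(a_i-a_{k(I)})^Ty|}{\sigma_i},\qquad|y|=\max_I|y|_I .$$
By (F3), $\|a_i-a_{k(I)}\|_*\le2K\sigma_i$. Hence $|y|\le2K\|By\|_2$.

For $\lambda\in R^d$ and $\tau\ge0$, let $x(\lambda,\tau)$ be the unique maximizer in
$$F(\lambda,\tau)=\max_{x\in\mathcal X_Q}\big[\lambda^T(Ax-b')-\tau(\psi(x)-\psi^*)-R(x)\big].$$
Any one block of $x(\lambda,\tau)$ can be found in $\tilde O(s)$ operations. Indeed, each variable is a monotone piecewise linear function of the block's multiplier, with $O(\ell)$ pieces, so it suffices to sort the breakpoints.

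Define the *masses*
$$m_I=\sum_{i\in I}\big(\sigma_ix_i(\lambda,\tau)+\sigma_i\bar x_i+\tfrac12w_i\beta(0)\big),\qquad m=\sum_Im_I .$$

**Lemma 5.** Let $X=x(\lambda,\tau)$ and $X'=x(\lambda',\tau')$. Suppose $|\lambda'-\lambda|_I\le\alpha$ and $|\tau'-\tau|\le\alpha$, where $\alpha>0$. Then, with $m_I$ taken at $(\lambda,\tau)$,
$$\sum_{i\in I}\sigma_i|X_i'-X_i|\le\Big(2(\exp(4\alpha)-1)+\frac{|\tau'-\tau|}{2\alpha}\Big)m_I .$$
In particular, for $\alpha=1/4$ the two masses of $I$ are within a factor $5$ of each other.

**Proof.** Call the left side $S$, and put $\Delta_i=|h'(X'_i/\bar x_i)-h'(X_i/\bar x_i)|$. Add the optimality conditions of $X_I$ and $X'_I$. Since the block sums agree, we may replace $a_i$ by $a_i-a_{k(I)}$, and we obtain
$$\sum_{i\in I}\sigma_i\Delta_i|X'_i-X_i|\le(\lambda'-\lambda)^TA_I(X'_I-X_I)-(\tau'-\tau)\big(\psi_I(X'_I)-\psi_I(X_I)\big)\le2\alpha S+|\tau'-\tau|m_I .$$
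Write $S=S_1+S_2$, where $S_1$ collects the terms with $\Delta_i\le4\alpha$. By (6), $S_1\le(\exp(4\alpha)-1)m_I$. The left side of the display is at least $4\alpha S_2$. Hence $S_2\le S_1+|\tau'-\tau|m_I/(2\alpha)$. ■

The procedure keeps a position $\lambda\in R^d$, a momentum $\varphi\in R^n$, and a stored copy $\tilde\varphi$ of $\varphi$. Define $t$ and $\tilde t$ by $h'(t_j)=\varphi_j$ and $h'(\tilde t_j)=\tilde\varphi_j$. For a small constant $c_0$, put
$$\eta=\frac{c_0d}{K^4\ell^2D^2T},\qquad\theta=\frac{c_0}{\sqrt T}.$$
Decrease $\eta$ slightly so that $T/\eta$ is an integer. Note that $T/\eta=\tilde O(d)$.

**Procedure LOCAL.** Start with $\lambda=0$, $\tau=0$ and $\varphi=\tilde\varphi=0$. Repeat the following step $T/\eta$ times.

1. Let $y=H^{-1}B^T\tilde t$ and $f=\tilde t-By$. Set $\lambda:=\lambda+\eta y$ and $\tau:=\tau+\eta$.
2. Let $X$ denote $x(\lambda,\tau)$. If $e\le d$, put $\chi_I=1$ for all $I$. Otherwise draw $d$ blocks independently from a distribution $\pi$ with
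$$\pi_I\ge\max\{m_I/(50m),\,1/(4d^2)\},\tag9$$
and let $\chi_I$ be the number of draws of $I$ divided by $d\pi_I$. Compute
$$\hat g=b'-b-\sum_I\chi_IA_I(X_I-\bar x_I).$$
3. Take a fresh uniform $\zeta\in\{-1,1\}^n$. Let $\xi=H^{-1}B^T\zeta$ and $q=(\xi^T\hat g)\,\xi$. Set $\lambda:=\lambda+\eta q$ and $\varphi:=\varphi+\eta(Bq-f)$.
4. For each $j$ with $|\varphi_j-\tilde\varphi_j|>\theta(1+|\tilde t_j|)^{-1/2}$, set $\tilde\varphi_j:=\varphi_j$.

Output $\bar y=\lambda/T$ and the point
$$x_I=\bar x_I+\Big(1-\frac1T\Big)\frac\eta T\sum_{\text{steps}}\chi_I(X_I-\bar x_I).$$

Only the blocks of $X$ with $\chi_I\ne0$ are computed. Put $g=b'-AX$. Conditioned on the earlier steps, $\mathbb E\hat g=g$ and $\mathbb Eq=H^{-1}g$. Also $B^Tf=0$. Consequently
$$W:=\|g\|_*^2+\|f\|_2^2=\|BH^{-1}g-f\|_2^2 .$$

We measure progress by the energy
$$\mathcal E=F(\lambda,\tau)+R(x^*)+\sum_j\mathrm{Br}(t_j^*,t_j).$$
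Comparing the maximizer $x(\lambda,\tau)$ with $x^*$ gives
$$F(\lambda,\tau)+R(x^*)\ge\sum_i\sigma_i\bar x_i\,\mathrm{Br}\big(x_i^*/\bar x_i,\ x_i(\lambda,\tau)/\bar x_i\big).\tag{10}$$
So $\mathcal E\ge0$. Initially $\mathcal E\le D$, by (5) and (8).

To measure the random part of a step, put
$$Y=\eta\big(\|f\|_2+\|\hat g\|_*+|q|+\|Bq\|_\infty\big),\qquad\rho=CK\ell\eta\big(\|f\|_2+\|\hat g\|_*\big),$$
where $C$ is a large constant.

**Lemma 6.** Suppose $\mathcal E\le100D$ at the start of a step. Then, conditioned on the earlier steps:

(i) $m=O(D)$ before and after instruction 1. Also $n+\|t\|_1+\|\tilde t\|_1=O(D)$, $\eta|y|\le1/4$ and $\|\hat g\|_*=O(KD)$.

(ii) $\mathbb E[Y^2\exp(4Y)\mid\hat g]=O(\rho^2)$, and $\mathbb E\rho^2=O(K^2\ell^2\eta^2)(W+K^2D^2/d)$.

(iii) The expected change of $\mathcal E$ is at most $-\eta(\Gamma(X)+W/4)+\eta D/T$.

**Proof.** (i) By (7), (8) and (10), both $m$ and $n+\|t\|_1$ are $O(D)$ at the start of the step. Instruction 4 and (6) give
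$$\|\tilde t\|_1=O(D),\qquad\|t-\tilde t\|_2^2=O(\theta^2D)\le D/T.\tag{11}$$
The vectors $By$ and $f$ are orthogonal projections of $\tilde t$, so their lengths are $O(D)$. Hence $\eta|y|\le1/4$, and Lemma 5 shows that $m=O(D)$ after instruction 1.

We have $\|A_I(X_I-\bar x_I)\|_*\le2Km_I$ and $\|b'-b\|_*\le\sqrt n$. By (9), each draw contributes to $\hat g$ a vector of norm $O(KD/d)$. Therefore, in both cases of instruction 2,
$$\|\hat g\|_*=O(KD),\qquad\mathbb E\|\hat g\|_*^2\le\|g\|_*^2+O(K^2D^2/d).$$

(ii) The last inequality gives the bound on $\mathbb E\rho^2$.

For a fixed vector $a$, the number $a^T\xi$ is a weighted sum of random signs with variance $\|a\|_*^2$. Apply Hoeffding's inequality to $\hat g$, to the vectors $(a_i-a_{k(I)})/\sigma_i$, and to the rows of $B$. The last two families have $2^{O(\ell)}$ members, each of norm at most $2K$. We obtain
$$\Pr[\,Y>\rho(1+r)\mid\hat g\,]\le4\exp(-r)\quad\text{for }r\ge0 .$$
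By (i) and the choice of $\eta$, we have $\rho\le1/8$. Integration gives the moment bound.

(iii) The point $X$ is the maximizer *after* instruction 1. That instruction therefore raises $F$ by at most
$$-\eta\big(y^Tg+\psi(X)-\psi^*\big),$$
with no second order term.

Let $X'$ be the maximizer after instruction 3. That instruction raises $F$ by at most $-\eta q^Tg+\eta q^TA(X'-X)$. By Lemma 5 with $\alpha=\eta|q|$, this is at most
$$-\eta q^Tg+8mY^2\exp(4Y).$$

As a function of $\varphi_j$, the term $\mathrm{Br}(t_j^*,t_j)$ is convex with derivative $t_j-t^*_j$. By (6), the last sum in $\mathcal E$ rises by at most
$$\eta(t-t^*)^T(Bq-f)+(n+\|t\|_1)Y^2\exp(Y).$$
Since $\tilde t^Tf=\|f\|_2^2$ and $t^{*T}f=0$,
$$\mathbb E\,(\tilde t-t^*)^T(Bq-f)=(y-y^*)^Tg-\|f\|_2^2 .$$
By (11), $\mathbb E\,(t-\tilde t)^T(Bq-f)\le W/2+D/(2T)$.

When we add the three changes, the terms $y^Tg$ cancel. The expected total is at most
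$$-\eta\big(\Gamma(X)+W/2\big)+\eta D/(2T)+O(D\,\mathbb E\rho^2).$$
For small $c_0$, part (ii) bounds the last term by $\eta\big(W/4+D/(2T)\big)$. ■

For the analysis, *stop* the procedure as soon as a step ends with $\mathcal E>100D$. By Lemma 6,
$$\mathcal E+\sum_{\text{steps so far}}\eta\big(\Gamma(X)+W/4\big)+D(1-\tau/T)$$
is a nonnegative supermartingale with initial value at most $2D$. With sums taken over the steps of the stopped procedure, it follows that
$$\Pr[\text{stopped}]\le\frac1{50},\qquad\mathbb E\sum\eta\big(\Gamma(X)+W/4\big)\le2D,\qquad\mathbb E\sum\rho^2\le\frac1{100}.\tag{12}$$
The third inequality follows from the second and Lemma 6(ii), for small $c_0$.

**Lemma 7.** With probability at least $0.9$, the procedure is not stopped and its output satisfies (a), (b) and (c).

**Proof.** Apart from stopping, we exclude four events, each of probability at most $0.01$.

First, consider $\bar\chi_I=(\eta/T)\sum\chi_I$, which equals $1$ when $e\le d$. Otherwise each draw contributes at most $4\eta d/T$ to it, by (9). The conditional means of these contributions add up to $1$; after a stop we continue with uniform draws. The Chernoff bound for adapted sums gives
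$$\Pr\big[|\bar\chi_I-1|>1/T\big]\le2\exp\big(-1/(12T\eta d)\big).$$
So we may assume $|\bar\chi_I-1|\le1/T$ for all $I$.

Second, since $\mathbb E\chi_I=1$, (12) and Markov's inequality let us assume
$$\sum_{\text{steps}}\eta\sum_I\chi_I\Gamma_I(X_I)\le200D.$$

Third, (12) lets us assume $\sum\rho^2\le1$.

Fourth, put $\varphi'=\eta\sum B(H^{-1}\hat g-q)$. Given $\hat g$, the increment of each coordinate of $\varphi'$ has mean zero and absolute value at most $Y$. By Lemma 6(ii), there is a constant $C'$ for which $\exp(-C'\sum\rho^2)\sum_j\cosh\varphi'_j$ is a supermartingale. We may assume that its final value is at most $100n$. Then $\|\varphi'\|_\infty=O(\ell)$.

The final state has $\mathcal E\le100D$, so $\|t\|_1=O(D)$ and $\|\varphi\|_\infty=O(\ell)$. Since $B^Tf=0$, we have $B^T(\varphi+\varphi')=\eta\sum\hat g$. Hence $b'-Ax=B^T\varphi^1$, where
$$\varphi^1=\frac1T\Big(\varphi^0+\Big(1-\frac1T\Big)(\varphi+\varphi')\Big),\qquad\|\varphi^1\|_\infty=O(\ell/T)\le\delta .$$
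This proves (a).

Each $x_I$ is a convex combination of the points $X_I$ and $\bar x_I$, with weight at most $2/T$ on $\bar x_I$. So $x\in\mathcal X_Q$, and $\Gamma(x)=O(D/T)$ by convexity and (8). Therefore
$$\psi(x)=\psi^*+\Gamma(x)-t^{*T}\varphi^1\le\psi^*+O(\ell D/T).$$
Also $\Psi(\bar y)=\psi^*-F(\lambda,T)/T\ge\psi^*-100D/T$. This proves (b) when $C_3$ is large.

The minimizer that defines $\Psi(\bar y)$ is $x(\lambda,T)$, and its mass is $O(D)$. By (F1), its coordinates are $O(DKd)\,\bar x_i<Q\bar x_i$. This proves (c). ■

### 2.4. Reducing the amortized cost of a step

Two costs remain to be controlled: keeping $y$ up to date, and keeping a distribution that satisfies (9). Both are handled by the next lemma.

**Lemma 8.** Let a random process $Z$ have a stored copy $\tilde Z$, initially equal to $Z$. After each change $\Delta Z$, the copy is reset to $Z$ if $|Z-\tilde Z|>\vartheta$. The threshold $\vartheta$ may change only at resets. Then the expected number of resets is at most
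$$\mathbb E\sum_{\text{changes}}\Big(\frac{2\,|\mathbb E[\Delta Z\mid\text{past}]|}{\vartheta}+\frac{\mathbb E[(\Delta Z)^2\mid\text{past}]}{\vartheta^2}\Big).$$

**Proof.** Before each change, $|Z-\tilde Z|\le\vartheta$. So the summand bounds the expected increase of $(Z-\tilde Z)^2/\vartheta^2$ at that change. This quantity starts at zero, is never negative, and falls by at least $1$ at each reset. ■

**Lemma 9.** Apart from the maintenance of $\pi$, the stopped procedure uses $\tilde O(\mathcal T)$ operations in expectation.

**Proof.** We compute $H^{-1}$ and all the $\tilde O(d)$ vectors $\xi$ in advance, by fast matrix multiplication. This takes $\tilde O(d^\omega)$ operations. No vector $\xi$ influences the procedure before its own step.

The rows of $B$ are sparse, so the vector operations of a step cost $\tilde O(d)$. Instruction 2 costs $\tilde O(s\min(e+v,d))$. The final vector $\varphi'$ needs only one further multiplication by $H^{-1}$.

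When $\tilde\varphi_j$ is reset, $y$ changes by a combination of at most four columns of $H^{-1}$. This costs $O(d)$. Apply Lemma 8 to each $\varphi_j$. Since $\sum_j(1+|\tilde t_j|)=O(D)$, the Cauchy–Schwarz inequality bounds the expected number of resets by
$$\mathbb E\sum_{\text{steps}}O\big(\eta\sqrt{DW}/\theta+D\rho^2/\theta^2\big).$$
By (12) and $\sqrt{DW}\le D+W$, this is $\tilde O(d)$. ■

The maintenance of $\pi$ uses the structure of the network, through a theorem of Saranurak and Wang [18]. Given a graph with $k$ edges, their algorithm runs in $k\log^{O(1)}k$ time. With high probability it partitions the vertices so that each part induces a graph of conductance $\gamma_0=\Omega(1/\log^3k)$, and at most half the edges join different parts.

In a graph of conductance $\gamma_0$, let $P$ be a function on the vertices and $\bar P$ its degree-weighted mean. The co-area formula and Cheeger's inequality give
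$$\sum_\nu\deg(\nu)\,|P(\nu)-\bar P|^r\le\frac2{\gamma_0^{\,r}}\sum_{\text{edges }\nu\nu'}|P(\nu)-P(\nu')|^r\qquad(r=1,2).\tag{13}$$

**Lemma 10.** Suppose $e>d$. After a preprocessing stage that uses $\tilde O(d^2)$ operations and succeeds with probability at least $0.9$, a distribution satisfying (9) can be maintained during the stopped procedure in $\tilde O(sd^2)$ expected operations.

**Proof.** We store estimates $\tilde m_I$, within a factor $5$ of the masses, at the leaves of a binary tree of partial sums. Let $\pi$ be the average of the uniform distribution and the distribution proportional to $\tilde m_I$. It satisfies (9), and a draw costs $O(\ell)$.

*Graphs.* For commodities $j\ne j'$ put $P_{jj'}(\nu)=\lambda_{\nu j}-\lambda_{\nu j'}$. Coordinates that belong to commodity $0$ or to the vertex $o$ are read as zero.

Suppose a variable $i$ carries commodity $j$ on an arc $I=(\nu,\nu')$ whose key carries $j'$. Then
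$$(a_i-a_{k(I)})^T\lambda=P_{jj'}(\nu)-P_{jj'}(\nu').$$
Regard $i$ as an edge $\nu\nu'$ of length $\sigma_i$ in a graph $G_{jj'}$. Sort the edges of this graph into classes. Each class has a least length $\varsigma$ and contains the edges with lengths in $[\varsigma,2\varsigma)$.

*Contraction.* We limit the total size of the classes by the windowing device of [2]. For class $\varsigma$, choose a representative in each component formed by the edges of length at most $\varsigma/Q$. Replace the ends of the edges of the class by their representatives, and discard loops. Replacing a vertex changes its value of $P_{jj'}$ by at most $v\varsigma|\lambda|/Q$.

By Lemma 6(i) and the inequality $\|Bq\|_2\le n\|\hat g\|_*$, we have $|\lambda|=O(K^2D^2T)$ throughout the stopped procedure. So this change is at most $\varsigma/64$.

The number of nonisolated vertices in class $\varsigma$ is at most twice the drop in the number of components as the length threshold grows from $\varsigma/Q$ to $2\varsigma$. Each length lies in $O(\ell)$ such intervals. So the classes of one graph $G_{jj'}$ have $O(v\ell)$ nonisolated vertices in all.

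*Expanders.* In each class, divide the bundles of parallel edges into $O(\log d)$ groups, so that multiplicities within a group agree to a factor $2$. Apply [18] to the disjoint union of the underlying simple graphs. Repeat on the edges between parts until at most $d$ remain, and make each remaining edge a piece by itself. Then restore the multiplicities.

The edges are now partitioned into pieces of conductance $1/\ell^{O(1)}$. Summed over all pieces, the number of vertices is $\tilde O(s^2v)=\tilde O(sd)$.

*Updates.* For each vertex $\nu$ of each piece, track
$$Z_\nu=(P_{jj'}(\nu)-\bar P)/\varsigma$$
with threshold $1/32$, where $\bar P$ is the degree-weighted mean over the piece. This is a linear function of $\lambda$.

After each change of $\lambda$ we evaluate all the $Z_\nu$, at cost $\tilde O(sd)$. When one is reset, we recompute $\tilde m_I$ for every edge of the piece incident to $\nu$. We also recompute all the estimates whenever $\tau$ passes a multiple of $1/8$.

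Consider an edge of block $I$. Since $\tilde m_I$ was last computed, $Z$ has moved by at most $1/16$ at each of its ends. Allowing for contraction, $(a_i-a_{k(I)})^T\lambda$ has moved by at most $(2/16+4/64)\varsigma\le\sigma_i/4$. The same bound holds for discarded loops. By Lemma 5, the estimates are within a factor $5$ of the masses.

*Number of recomputations.* Suppose $\lambda$ changes by a vector $\Delta$. Across a contracted edge that comes from the pair $p=\{i,k(I)\}$, the difference of the values of $Z$ changes by at most
$$\frac{|a_p^T\Delta|}\varsigma+\frac{2v|\Delta|}Q .$$
Each such term is at most $3|\Delta|$. Since $\sigma_p\le4\varsigma$, condition (F4) bounds their sum by $O(Kd)\|B\Delta\|_1$. Summing (13) over the pieces gives
$$\sum\deg(\nu)|\Delta Z_\nu|=\tilde O(d)\,\|B\Delta\|_1,\qquad\sum\deg(\nu)(\Delta Z_\nu)^2=\tilde O\big(\min\{d\,|\Delta|\,\|B\Delta\|_1,\ d^2|\Delta|^2\}\big).$$

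In instruction 1, the change $\Delta=\eta y$ is determined by the past. It satisfies $|\Delta|\le1/4$ and
$$\|B\Delta\|_1=\eta\|\tilde t-f\|_1=O\big(\eta(D+\sqrt{nW})\big).$$
In instruction 3, we have $\|B\,\mathbb E\Delta\|_1\le\eta\sqrt{nW}$ and $\mathbb E|\Delta|^2=O(\mathbb E\rho^2)$.

By linearity, the first bound above applies to $\mathbb E\Delta$. Lemma 8 now shows that the expected number of recomputations caused by resets is at most
$$\tilde O(1)\;\mathbb E\sum_{\text{steps}}\big(d\eta(D+W)+d^2\rho^2\big).$$
By (12), this is $\tilde O(d^2)$. The periodic recomputations add $O(Td^2)$ more. Each costs $\tilde O(s)$. ■

**Proof of Lemma 4.** Run Procedure LOCAL, and abandon the run if its cost exceeds ten times the bounds of Lemmas 9 and 10. When $e>d$ we have $sd^2=s^2v\min(e,sv)$, so this limit is $\tilde O(\mathcal T)$.

By Lemmas 7, 9 and 10 and Markov's inequality, a run succeeds with probability at least $1/2$. Membership in $\mathcal X_Q$ and conditions (a), (b) and (c) can be tested in $\tilde O(d^2)$ operations. So we may make $2\ell$ independent runs and keep a successful one. ■

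This completes the proofs of Theorems 1 and 2.

## 3. Conclusions

For a fixed number of commodities, the number of arcs has no effect on the exponent in our bound for high accuracy multicommodity flow. Each bit of the solution costs polylogarithmically many inversions and products of matrices of order $sv$, together with $\tilde O(s^3v^2)$ further operations.

The second term is no larger than the first when $s\le v^{(\omega-2)/(3-\omega)}$. We do not know whether it can be removed for larger $s$.

Our bounds count exact arithmetic operations. Unlike [10], we have not analyzed the word length that these operations require, and we have made no attempt to reduce the logarithmic factors.
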